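\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\par\medskip}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\bf E}}
\def\Var{{\rm Var}}
\def\1{{\bf 1}}
\title{Test martingales for sampling\\ until the budget runs out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence bounds from test martingales are valid under every stopping rule, at the
price of an iterated logarithm in their width. We show that this price disappears for
\emph{budget rules}, under which the event that sampling is still going on depends on
the observations made, but not on their order. Given an iid sample of a random variable
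$T$ with $0\le T\le1$ and $0<\E(T)<1$, we construct a randomized confidence interval for
$\E(T)$ whose coverage is exactly $1-\alpha$, for every distribution and every almost
surely finite budget rule. The interval uses no knowledge of the rule. If $\Var(T)>0$,
it agrees to first order with the interval of the central limit theorem. In the worst
case it takes exponential time to compute. For $T$ bounded only from above we also give
an explicit, non-randomized, conservative upper bound. If the variance is finite, its
margin after $N$ observations is of order $N^{-1/2}$.

In financial auditing, sampling may end because time or money is used up, or because
too many errors have been found. Our results allow the cost of checking an item to
depend in an arbitrary and unknown way on its misstatement.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
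\section{Introduction}\label{Introduction}

Our starting point is the paper of Hendriks \cite{H}. For a random sample
$T_1,T_2,\ldots$ of a random variable $T\le\tau$, he tests $H_0:\E(T)\ge\mu$ by means of
the test martingales
\begin{equation}\label{Mn}
M_n(c)=\prod_{i=1}^n\Bigl(1-c\,\frac{T_i-\mu}{\tau-\mu}\Bigr),\qquad 0\le c\le1,
\end{equation}
and their mixtures. He points out that observations cost time and money, and that the
available budget belongs to the information on which an investigator acts. He notes that
$c=1$ attains the classical sample size for a sample without errors, but is ruined by a
single full error. He also leaves open in what sense the mean of a stopped sample
approximates $\E(T)$. The present paper connects these three remarks.

Much has been learned since. Betting methods for bounded means were developed by
Waudby-Smith and Ramdas \cite{WR}. Vlassis and Thomas \cite{VT} proved that Gaffke's test
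\cite{G} is valid for a fixed sample size, and Ming et al.\ \cite{MRSWW} showed that the
corresponding interval has asymptotically the width given by the central limit theorem.
Martinez-Taboada and Ramdas \cite{MR} reach that width with a test martingale, at a
horizon fixed in advance. But by the law of the iterated logarithm, no method that is
valid under all stopping rules has that width at all large sample sizes. An investigator
who does not know when the money will run out therefore seems to have to choose between
validity and efficiency. We show that no such choice is needed.

We explain our terms. The $k$th \emph{item} is a pair $O_k=(T_k,C_k)$, where $C_k$
collects attributes such as the cost of determining $T_k$. Unless stated otherwise the
items are iid (independent and identically distributed). Nothing is assumed about the
dependence between $T_k$ and $C_k$. A function or set is \emph{symmetric} if it is
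unchanged by permutations of its arguments. A stopping time $N\ge1$ is a \emph{budget
rule} if for every $n$ there is a symmetric measurable set $D_n$ with
$$\{N>n\}=\{(O_1,\ldots,O_n)\in D_n\}.$$
We think of item $N$ as the one that exhausts the budget. The rule may also depend on
randomness independent of the items, since one can condition on it. The words increasing
and decreasing are used in the weak sense. We write $\overline T_n$ for the sample mean
and $z_\alpha$ for the upper $\alpha$-quantile of the standard normal distribution.

In an audit, $T\in[0,1]$ is the fraction by which an item is overstated. Items are drawn
with replacement, with probabilities proportional to book value, so that $\E(T)$ is the
relative misstatement of the whole account. The auditor follows a budget rule by stopping
\begin{itemize}
\item after a fixed number of items;
\item as soon as the sum of the (nonnegative) costs exceeds some amount;
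\item as soon as the number of errors, or the sum of the $T_k$, reaches some level;
\item as soon as every branch office has been met ten times.
\end{itemize}
Minima and maxima of budget rules are again budget rules. These rules do interact with
the data. If misstated items take longer to check, the items finished before a deadline
are a biased sample, a phenomenon also known in simulation \cite{GH}. Stopping as soon as
the result is significant is in general \emph{not} a budget rule.

Our main result consists of Theorems \ref{normal} and \ref{main}. For $0\le T\le1$ with
$0<\E(T)<1$, one randomized confidence bound has coverage exactly $1-\alpha$ under all
almost surely (a.s.) finite budget rules. If $\Var(T)=\sigma^2>0$, this bound equals
$\overline T_n+(z_\alpha\sigma+o(1))/\sqrt n$ a.s. It has no tuning parameters. It comes
from the reckless bet $c=1$, capped at the rejection threshold, together with one new
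step: after each bet the capital is averaged over all orders of the sample. We prove no
rate for the $o(1)$ term, and in general the computation takes exponential time.
Theorem \ref{hindsight} gives a cheap, conservative alternative that needs only
$T\le\tau$. It says that the constant $c$ in (\ref{Mn}) may be adapted afterwards to the
sample size reached, along a suitable schedule, if the last item is counted as a full error.

Several ingredients are classical. Averaging over the order is Rao--Blackwellization
\cite{B}. Pathak \cite{P} used the symmetry of a fixed-cost sample for unbiased
estimation. The betting rule is the bold play of Dubins and Savage \cite{DS}. At a fixed
sample size, leave-one-out representations go back to Hoeffding \cite{Ho}, and they have
recently been used to build tests for a mean in \cite{ZD} and, in the form of an
admissible betting test, in \cite{LOO}. We claim no priority for the fixed-sample case of
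our recursion. What is new, to our knowledge, is exact coverage under all budget rules at
once, together with the width of the central limit theorem.

The following change of measure will be needed twice.

\begin{lemma}\label{tilt}
Let $P$ be a distribution on $[0,1]$ with mean $\nu$ and variance $\sigma^2>0$, and let
$|\mu-\nu|\le\sigma^2/2$. Then
$\widetilde P(dt)=(1+(\mu-\nu)(t-\nu)/\sigma^2)P(dt)$ is a distribution with mean $\mu$.
Put $d=n(\mu-\nu)^2/\sigma^2$. For every statistic $0\le f\le1$ and every event $B$ based
on a sample of size $n$,
$$|\widetilde\E(f)-\E(f)|\le(e^d-1)^{1/2},\qquad \widetilde\P(B)\ge e^{-2d}\,\P(B)^2 .$$
\end{lemma}

\begin{proof}
The variable $Y=(\mu-\nu)(T-\nu)/\sigma^2$ satisfies $|Y|\le1/2$, $\E(Y)=0$,
$\E(YT)=\mu-\nu$ and $\E(Y^2)=d/n$. Also $(1+Y)^{-1}\le1-Y+2Y^2$. So the likelihood ratio
$L=\prod_{i\le n}(1+Y_i)$ has $\E(L^2)\le e^d$ and $\E(L^{-1})\le e^{2d}$. Apply the
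Cauchy--Schwarz inequality to $\E(f(L-1))$ and to $\E(\1_BL^{1/2}L^{-1/2})$.
\end{proof}

Section \ref{Symmetrized} introduces symmetrized test martingales and their stopping
theorem. In section \ref{H0} we make two choices for the stakes. Section \ref{Behavior}
analyses the second choice, and section \ref{conf reg} turns it into confidence bounds
and intervals.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Symmetrized test martingales}\label{Symmetrized}

Let the observations range over an interval with largest element $\tau$, and let
$\mu<\tau$. For $t=(t_1,\ldots,t_n)$, let $t_{-i}$ denote $t$ with its $i$th entry removed.
Choose an initial capital $A_0$ and symmetric measurable functions $b_n(t_1,\ldots,t_n)$,
$n\ge0$, the \emph{stakes}. Define
\begin{align}
R_n(t)&=A_{n-1}(t_{-n})+b_{n-1}(t_{-n})\,(\mu-t_n),\label{bet}\\
A_n(t)&=\frac1n\sum_{i=1}^nR_n(t_{-i},t_i).\label{average}
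\end{align}
Thus $R_n$ is the capital just after the $n$th bet. It is symmetric in its first $n-1$
arguments, and $A_n$ is its average over all orders of the sample. We speak of a
\emph{symmetrized test martingale} if all $b_n$ and $R_n$ are nonnegative. When arguments
are omitted, the functions are evaluated at $T_1,T_2,\ldots$.

In gambling terms, (\ref{average}) moves money between gamblers who have seen the same
items in different orders. The process is in general not a supermartingale, and the
maximal inequality may fail for it. But a budget rule cannot tell these gamblers apart,
and that is enough.

\begin{theorem}\label{stopping}
Consider a symmetrized test martingale and a budget rule $N$. Let $T$ be integrable, with
mean $\nu$. If $\nu\ge\mu$, then $\E(R_N;N<\infty)\le A_0$. If the $A_n$ are uniformly
bounded and $N<\infty$ a.s., then for any $\nu$
\begin{equation}\label{wald}
\E(R_N)=A_0+(\mu-\nu)\,\E\Bigl(\sum_{k=0}^{N-1}b_k\Bigr),
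\end{equation}
where the last term is read as $0$ if $\nu=\mu$.
\end{theorem}

\begin{proof}
Taking $t_n=\tau$ in (\ref{bet}) gives $b_{n-1}\le A_{n-1}/(\tau-\mu)$. By induction all
variables are therefore integrable. Since $T_n$ is independent of the earlier items,
$$\E(R_n;N>n-1)=\E(A_{n-1};N>n-1)+(\mu-\nu)\,\E(b_{n-1};N>n-1).$$
Both the distribution of $(O_1,\ldots,O_n)$ and the event $\{N>n\}$ are invariant under
permutations. Hence $\E(R_n;N>n)=\E(A_n;N>n)$, and the left side above equals
$\E(R_n;N=n)+\E(A_n;N>n)$. Summation gives
$$\E(R_N;N\le n)+\E(A_n;N>n)=A_0+(\mu-\nu)\sum_{k=0}^{n-1}\E(b_k;N>k).$$
Both claims follow by letting $n\to\infty$.
\end{proof}

Admissible inference under arbitrary stopping has to rest on martingales \cite{RRLK}.
There is a similar converse here. Among statistics that ignore the order of all items but
the last, exactness under budget rules forces the recursion above.

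\begin{theorem}\label{converse}
Let $0<\mu<1$, and for $n\ge1$ let $R_n:[0,1]^n\to\R$ be symmetric in its first $n-1$
arguments. Suppose $\E(R_N)=A_0$ for every bounded budget rule and every finitely
supported distribution on $[0,1]$ with mean $\mu$. Define $A_n$ by (\ref{average}). Then
(\ref{bet}) holds for suitable real-valued symmetric functions $b_n$.
\end{theorem}

\begin{proof}
Fix $t\in[0,1]^n$ and put $r(x)=R_{n+1}(t,x)-A_n(t)$. We claim that $\E(r(T))=0$ for every
distribution as in the statement. For $n=0$ take $N=1$. For $n\ge1$ compare the rule $N=n$
with the rule that takes one further item precisely when $(T_1,\ldots,T_n)$ is a
permutation of $t$. Both are budget rules. Subtraction proves the claim for distributions
that charge all the $t_i$. Such a distribution exists because $0<\mu<1$, and the general
case follows by mixing with it.

Distributions with one or two support points now give $r(\mu)=0$ and
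$r(x)/(\mu-x)=r(y)/(\mu-y)$ whenever $x<\mu<y$. So $r(x)$ is a multiple of $\mu-x$.
\end{proof}

\begin{remark}
When a budget is spent, one may use $R_N$ as the initial capital for a fresh sample. The
decision to do so, and the new budget rule, may depend on everything seen so far. One
simply applies Theorem \ref{stopping} conditionally. The averaging (\ref{average}) must
then be restricted to the fresh sample.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Null hypothesis and choice of stakes}\label{H0}

\subsubsection*{Choosing the constant afterwards}

For a confidence bound based on $n$ observations, a good constant $c$ in (\ref{Mn}) is of
order $n^{-1/2}$. An ordinary gambler cannot revise past bets on learning the sample size.
Under a budget rule this is allowed.

\begin{theorem}\label{hindsight}
Let $T\le\tau$ be integrable, with $\E(T)\ge\mu$, where $\mu<\tau$. Let $0<c_n<1$, $n\ge1$,
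be such that both $c_n$ and $(1-c_n)^n$ are decreasing in $n$. Then for every budget rule
$$\E\bigl((1-c_N)\,M_{N-1}(c_N);\,N<\infty\bigr)\le1 .$$
\end{theorem}

\begin{proof}
Put $x_i=(\tau-t_i)/(\tau-\mu)\ge0$. Let $e_k(x)$ be the average of the products of $k$ of
the entries of $x$, with $e_0=1$. (These means are used for fixed-sample tests in
\cite{MSW}.) For $x$ of length $n$ and $0\le k<n$,
\begin{equation}\label{ek}
e_k(x)=\frac1n\sum_ie_k(x_{-i}),\qquad e_{k+1}(x)=\frac1n\sum_ix_i\,e_k(x_{-i}).
\end{equation}
Let $p_{n,c}$ and $F_{n,c}$ be the binomial mass function and distribution function. Then
$M_n(c)=\prod_i(1-c+cx_i)=\sum_kp_{n,c}(k)\,e_k(x)$.

Fix $n$, and write $c=c_n$ and $c'=c_{n-1}$, with $c_0=c_1$. For $0\le k<n$ define
$$u_k=F_{n,c}(k)-F_{n-1,c'}(k-1),\qquad v_k=F_{n-1,c'}(k)-F_{n,c}(k).$$
With $v_{-1}=u_n=0$ we have $u_k+v_k=p_{n-1,c'}(k)$ for $k<n$, and
$u_k+v_{k-1}=p_{n,c}(k)$ for $k\le n$. By (\ref{ek}), equations (\ref{bet}) and
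(\ref{average}) therefore hold with $A_n=M_n(c_n)$ and
$$R_n=\sum_{k<n}(u_k+v_kx_n)\,e_k(x_{-n}),\qquad
b_{n-1}=\frac1{\tau-\mu}\sum_{k<n}v_k\,e_k(x_{-n}).$$
It remains to check signs. The ratio $p_{n,c}(k)/p_{n-1,c'}(k)$ is proportional to
$r^k/(n-k)$ for some $r>0$. It is thus log-convex in $k$ and infinite at $k=n$, and by
assumption it is at most $1$ at $k=0$. So the set where it is at most $1$ is an initial
segment, which gives $v_k\ge0$ (a known ordering, see \cite{KM}). Since $c\le c'$,
$$u_k\ge F_{n,c}(k)-F_{n-1,c}(k-1)=(1-c)\,p_{n-1,c}(k).$$
Hence $b_{n-1}\ge0$ and $R_n\ge(1-c_n)M_{n-1}(c_n)\ge0$. Apply Theorem \ref{stopping} with
$A_0=1$.
\end{proof}

\begin{remark}
The sequence $c_n=1-\exp(-\kappa/\sqrt n)$ qualifies for every $\kappa>0$. The statistic is
continuous and increasing in $\mu$. By Markov's inequality, the infimum of the $\mu$ at
which it reaches $1/\alpha$ (or $\tau$, if there is none) is a $(1-\alpha)$-confidence upper
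bound. Suppose $T$ has mean $\nu<\tau$ and finite variance $\sigma^2$, and put
$\lambda=\kappa/(\tau-\nu)$. Then $\max_{i\le n}|T_i|=o(\sqrt n)$ a.s., and Taylor
expansion shows that at $\mu=\overline T_n+y/\sqrt n$ the logarithm of the statistic tends
to $\lambda y-\lambda^2\sigma^2/2$. So the bound is
$$\overline T_n+\bigl(\lambda^{-1}\log(1/\alpha)+\lambda\sigma^2/2+o(1)\bigr)/\sqrt n
\quad\hbox{a.s.}$$
The iterated logarithm is gone. But even the best $\kappa$ gives
$\sigma\sqrt{2\log(1/\alpha)}$ in place of $\sigma z_\alpha$.
\end{remark}

\subsubsection*{Bold play}

From now on $0\le T\le1$, $0<\mu<1$ and $0<\alpha<1$. We start with $A_0=\alpha$ and read
the capital as a probability of rejecting $H_0$. With capital $a$, the largest stake that
keeps the capital in $[0,1]$ is
\begin{equation}\label{stake}
b(a)=\min\Bigl(\frac a{1-\mu},\frac{1-a}\mu\Bigr)\ \ge\ a(1-a).
\end{equation}
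After an observation $t$ the capital is $\Psi(a,t)=a+b(a)(\mu-t)$, that is,
\begin{equation}\label{Psi}
\Psi(a,t)=(1-t)\min\Bigl(1,\frac a{1-\mu}\Bigr)+t\,\max\Bigl(0,1-\frac{1-a}\mu\Bigr).
\end{equation}
For $a\le1-\mu$ this is the bet $c=1$ of (\ref{Mn}). The \emph{bold} symmetrized test
martingale is given by
\begin{equation}\label{bold}
A_0=\alpha,\qquad A_n(t)=\frac1n\sum_{i=1}^n\Psi\bigl(A_{n-1}(t_{-i}),t_i\bigr),
\end{equation}
and $R_n=\Psi(A_{n-1},T_n)$. The \emph{bold test} rejects $H_0$ if $R_N\ge V$, where $V$ is
uniform on $(0,1)$ and independent of everything else. We write $A_n^\mu$ or
$R_n^{\mu,\alpha}$ when the parameters matter.

\begin{lemma}\label{monotone}
$A_n$ and $R_n$ take values in $[0,1]$ and are continuous in $(t,\mu,\alpha)$. They are
decreasing in each $t_i$, and increasing in $\mu$ and in $\alpha$.
\end{lemma}

\begin{proof}
In (\ref{Psi}) the minimum lies in $[a,1]$ and the maximum lies in $[0,a]$. Both are
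continuous, and increasing in $a$ and in $\mu$. Use induction on $n$.
\end{proof}

\noindent\emph{Comparison with the binomial test.}
Suppose $t\in\{0,1\}^n$ contains $k$ ones. We claim that $A_n(t)$ is the fraction of the
interval $I_{n,k}=(F_{n,\mu}(k-1),F_{n,\mu}(k)]$ that lies below $\alpha$. This is clear for
$n=0$. Split each interval into a lower and an upper part in the ratio $(1-\mu):\mu$. If
$a$ is the fraction below $\alpha$ for an interval, then $\Psi(a,0)$ and $\Psi(a,1)$ are the
fractions for its two parts. Now $I_{n,k}$ consists of the upper part of $I_{n-1,k-1}$ and
the lower part of $I_{n-1,k}$, with relative lengths $k/n$ and $(n-k)/n$. So the claim
follows from (\ref{bold}) by induction.

On such data $A_n$ is thus the most powerful randomized binomial test, whose inversion
gives the limits of Stevens \cite{S}. In particular $A_n=1$ exactly when
$F_{n,\mu}(k)\le\alpha$. Averaging has repaired the bet $c=1$: it now attains the classical
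sample size for every number of errors.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Behavior of the bold test}\label{Behavior}

\subsubsection*{Probability of Type I error}

The probability of rejection is $\E(R_N)$, so (\ref{wald}) gives the following.

\begin{corollary}\label{size}
Let $0\le T\le1$ and let $N$ be an a.s.\ finite budget rule. The bold test rejects with
probability exactly $\alpha$ if $\E(T)=\mu$, at most $\alpha$ if $\E(T)>\mu$, and at least
$\alpha$ if $\E(T)<\mu$.
\end{corollary}

\begin{remark}
The last item must be kept out of the averaging. Let $T$ be $0$ or $1$ with equal
probabilities, let $\mu=\alpha=1/2$, and stop at the first zero. Then $A_N$ equals $1$ if
$N=1$, equals $1/2$ if $N=2$, and vanishes otherwise. So $\E(A_N)=5/8$, although
$\E(A_n)=1/2$ for every fixed $n$.
\end{remark}

\subsubsection*{Power}

The recursion (\ref{bold}) contains no estimate of the variance. We show that it
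nevertheless behaves like Student's test. Fix $\alpha$ and write $z=z_\alpha$. Call a
measurable $f:[0,1]^n\to[0,1]$ \emph{similar} at $\mu$ if $\E(f)=\alpha$ for a random sample
from every distribution on $[0,1]$ with mean $\mu$. By Corollary \ref{size} with $N=n$, the
function $A_n^\mu$ is similar at $\mu$.

In the next two lemmas, $n$ runs through a sequence tending to infinity, and
$T_1,\ldots,T_n$ is a random sample from a distribution $P_n$ on $[0,1]$ with mean $\mu_n$
and variance $\sigma_n^2\ge\sigma_0^2>0$. We put
$Z_n=\sqrt n\,(\mu_n-\overline T_n)/\sigma_n$. The first lemma says that four qualitative
properties determine a test asymptotically. Step 3 of its proof is an asymptotic version
of the classical argument for Neyman structure \cite[Ch.~4]{LR}.

\begin{lemma}\label{rigid}
Let $f_n$ be symmetric, decreasing in each argument and similar at $\mu_n$. Suppose that
$\E(f_n(1-f_n))\to0$. Then $\E|f_n-\1\{Z_n>z\}|\to0$.
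\end{lemma}

\begin{proof}
It suffices to prove the claim along a further subsequence of any subsequence, so we pass
to subsequences freely.

\emph{Step 1: passage to a limit.}
Write $T_i=q_n(W_i)$, with $q_n$ the quantile function of $P_n$ and $W_i$ independent and
uniform on $(0,1)$. Set $q_n(u)=0$ for $u\le0$. The functions $g_n=(\mu_n-q_n)/\sigma_n$ on
$(0,1)$ are decreasing and uniformly bounded. By Helly's theorem we may assume that they
converge almost everywhere, hence in $L^2$, to a decreasing $g$ with $\int g=0$ and
$\int g^2=1$.

For $w\in(0,1)^n$ with order statistics $w_{(i)}$, let $G_w\in C[0,1]$ be the piecewise
linear function that vanishes at $0$ and $1$ and satisfies
$$G_w\Bigl(\frac i{n+1}\Bigr)=\sqrt n\,\Bigl(\frac i{n+1}-w_{(i)}\Bigr),\qquad 1\le i\le n.$$
It is standard \cite[Ch.~3]{SW} that the uniform distance between $G_W$ and the empirical
process $n^{-1/2}\sum_i(\1\{W_i\le u\}-u)$ tends to $0$ in probability, and that $G_W$
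converges in distribution to a Brownian bridge $G$. Also $Z_n=n^{-1/2}\sum_ig_n(W_i)$. By
tightness and the central limit theorem we may assume that
$$(G_W,Z_n,f_n)\to(G,Z,J)\quad\hbox{in distribution}.$$
Here $J\in\{0,1\}$ and $\E(J)=\alpha$. The pair $(G,Z)$ is Gaussian, $Z$ is standard normal,
and $\E(G(u)Z)=\gamma(u)$, where $\gamma(u)=\int_0^ug$. Therefore
$$G=G^\perp+Z\gamma,\qquad G^\perp\hbox{ independent of }Z.$$
Since $g$ is decreasing with integral $0$, we have $\gamma\ge0$.

\emph{Step 2: $J$ is an increasing function of $G$.}
For $x\in C[0,1]$ define
$$K_n(x)=\inf\Bigl\{\max_u\,(G_w(u)-x(u))\ \Bigm|\ w\in(0,1)^n,\
f_n(q_n(w_1),\ldots,q_n(w_n))\ge\tfrac12\Bigr\}.$$
We have $K_n(0)\ge0$. Since $\P\{f_n\ge1/2\}\to\alpha>0$ and $\max G_W$ is tight, $K_n(0)$ is
bounded for large $n$. Each $K_n$ is decreasing in $x$, and $1$-Lipschitz for the uniform
norm. By a diagonal argument on a countable dense set we may assume that $K_n\to K$
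pointwise on $C[0,1]$, and hence uniformly on compact sets. Then $K$ is decreasing, and
$K_n(G_W)\to K(G)$ jointly with the convergence of Step 1. We claim that
\begin{equation}\label{J}
J=\1\{K(G)\le0\}\quad\hbox{a.s.}
\end{equation}
If $f_n\ge1/2$, then $K_n(G_W)\le0$, as one sees by taking $w=W$. The portmanteau theorem
gives $\P\{J=1,K(G)>0\}=0$.

For the other direction fix $\delta>0$. Let $T_i'=q_n(W_i-\delta/\sqrt n)$ and
$f_n'=f_n(T_1',\ldots,T_n')$. Then $T_i'\le T_i$, so that $f_n'\ge f_n$. The $T_i'$ are iid.
Their mean is within $\delta/\sqrt n$ of $\mu_n$, and for large $n$ their variance is at
least $\sigma_0^2/2$. By similarity and Lemma \ref{tilt}, for large $n$,
$$\E(f_n'-f_n)=\E(f_n')-\alpha\le\rho(\delta),\qquad
\rho(\delta)=(e^{2\delta^2/\sigma_0^2}-1)^{1/2}.$$
Suppose $K_n(G_W)<\delta$. Then some $w$ in the definition of $K_n$ satisfies
$w_{(i)}>W_{(i)}-\delta/\sqrt n$ for all $i$. As $f_n$ is symmetric and decreasing, it
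follows that $f_n'\ge1/2$. So by the portmanteau theorem and Markov's inequality,
$$\P\{J=0,K(G)\le0\}\le\liminf_n\P\{f_n<\tfrac14,\,K_n(G_W)<\delta\}\le4\rho(\delta).$$
Letting $\delta\to0$ proves (\ref{J}).

\emph{Step 3: $\E(J\mid G^\perp)=\alpha$.}
Take finitely many points $u_j\in[0,1]$ and real numbers $\lambda_j$. Put
$$h=\sum_j\lambda_j(\1_{[0,u_j]}-u_j),\qquad h_n=h-\Bigl(\int hg_n\Bigr)g_n .$$
The $h_n$ are uniformly bounded, and $\int h_n=\int h_ng_n=0$. Hence $\int h_nq_n=0$. For
large $n$, then, $1+h_n/\sqrt n$ is a probability density under which $q_n(W_i)$ still has
mean $\mu_n$. With $L_n=\prod_i(1+h_n(W_i)/\sqrt n)$, similarity gives
$\E((f_n-\alpha)L_n)=0$. The $L_n$ are bounded in $L^2$, and
$$\log L_n=\frac1{\sqrt n}\sum_ih_n(W_i)-\frac12\int h_n^2+o_\P(1).$$
The integral converges. The first term converges, jointly with $f_n$, to
$\sum_j\lambda_j(G(u_j)-\gamma(u_j)Z)=\sum_j\lambda_jG^\perp(u_j)$. By uniform integrability,
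$$\E\Bigl((J-\alpha)\exp\sum_j\lambda_jG^\perp(u_j)\Bigr)=0 .$$
This holds for all choices of the $\lambda_j$ and $u_j$. Uniqueness of Laplace transforms
yields $\E(J\mid G^\perp)=\alpha$.

\emph{Step 4.}
By (\ref{J}), $J=\1\{K(G^\perp+Z\gamma)\le0\}$. Given $G^\perp$, this is an increasing
$\{0,1\}$-valued function of the standard normal variable $Z$, because $K$ is decreasing
and $\gamma\ge0$. By Step 3 its conditional mean is $\alpha$. Hence $J=\1\{Z>z\}$ a.s., and
the lemma follows from the joint convergence of $(Z_n,f_n)$.
\end{proof}

Bold play has the first three properties. For the fourth we use its boldness. As long as
the capital is away from $0$ and $1$ the stakes are large, and we will see that the sum of
the expected stakes cannot grow faster than $\sqrt n$.

\begin{lemma}\label{inmean}
$\E|A_n^{\mu_n}-\1\{Z_n>z\}|\to0$.
\end{lemma}

\begin{proof}
For given $n$ and $k\le n$, write $A_k=A_k^{\mu_n}$, $S_k=\sum_{i\le k}(\mu_n-T_i)$ and
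$m_k=\E(A_kS_k)$, all under $P_n$. Since $S_k$ is symmetric, $m_k=\E(R_kS_k)$. From
(\ref{bet}) and independence we get
$$m_k=m_{k-1}+\sigma_n^2\,\E(b(A_{k-1})).$$
So $m_k$ increases with $k$, while $m_n\le\E|S_n|\le\sigma_n\sqrt n$. With (\ref{stake}) this
gives
$$\sum_{k<n}\E(A_k(1-A_k))\le\sqrt n/\sigma_0 .$$
There is therefore an index $k=k(n)$, with $n-n^{3/4}\le k<n$, for which
$\E(A_k(1-A_k))=O(n^{-1/4})$. Lemma \ref{rigid} applies to these functions $A_k$. Let
$\varphi$ be the standard normal density. The variables $S_k/(\sigma_n\sqrt k)$ are
asymptotically standard normal and bounded in $L^2$. Hence
$$\frac{m_k}{\sigma_n\sqrt k}\to\int_z^\infty y\,\varphi(y)\,dy=\varphi(z).$$
Since $m_n\ge m_k$ and $k/n\to1$, we find $\liminf\E(A_nZ_n)\ge\varphi(z)$. Together with
$\E(A_n)=\alpha$ this yields
$$\limsup_n\E\bigl((\1\{Z_n>z\}-A_n)(Z_n-z)\bigr)\le
(\varphi(z)-z\alpha)-(\varphi(z)-z\alpha)=0 .$$
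The integrand equals $|\1\{Z_n>z\}-A_n|\cdot|Z_n-z|$. The lemma follows, because the limit
distribution of $Z_n$ has no atom at $z$.
\end{proof}

Convergence in mean at fixed sample sizes says nothing yet about a random $N$. But
monotonicity turns it into a statement about every individual sample. For $t\in[0,1]^n$,
let $\overline t$ be the mean and $s(t)^2=\frac1n\sum_i(t_i-\overline t)^2$.

\begin{theorem}\label{normal}
Let $0<\alpha<1$, $\sigma_0>0$ and $\eta>0$. Put
$\mu^\pm=\overline t+(z_\alpha\pm\eta)\,s(t)/\sqrt n$. Then, as $n\to\infty$,
$$A_n^{\mu^+}(t)\to1\qquad\hbox{and}\qquad A_n^{\mu^-}(t)\to0,$$
uniformly over all $t\in[0,1]^n$ with $s(t)\ge\sigma_0$.
\end{theorem}

\begin{proof}
Take any sequence of such samples $t$, with $n\to\infty$, and put $\mu_n=\mu^+$. Since
$\sigma_0^2\le\overline t(1-\overline t)$, we have $0<\mu^\pm<1$ for large $n$. Let $F$ be
the empirical distribution function of $t$, and let $\delta=\eta\sigma_0/4$. Let $P_n'$ be
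the distribution on $[0,1]$ whose distribution function on $[0,1)$ is
$F'=\max(0,F-\delta/\sqrt n)$. Its mean is $\mu_n+O(n^{-1/2})$ and its variance is
$s(t)^2+O(n^{-1/2})$. Let $P_n$ be obtained from $P_n'$ by Lemma \ref{tilt}, with mean
$\mu_n$. Then $\sigma_n/s(t)\to1$, and the number $d$ of that lemma stays bounded.

Let $\widehat F$ be the empirical distribution function of $T_1,\ldots,T_n$, and consider
$$B_n=\{F-2\delta/\sqrt n\le\widehat F\le F\hbox{ on }[0,1)\}.$$
Under $P_n'$ we have a.s.\ $\widehat F=0$ wherever $F'=0$. So $B_n$ a.s.\ contains the event
$\{\sup|\widehat F-F'|\le\delta/\sqrt n\}$. The probability of this event is at least its
value for a continuous distribution, which has a positive limit by Kolmogorov's theorem.
By Lemma \ref{tilt}, the probability of $B_n$ is bounded away from $0$ under $P_n$ as well.

On $B_n$, each order statistic of $T_1,\ldots,T_n$ is at least the corresponding order
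statistic of $t$. Hence $A_n^{\mu_n}(T_1,\ldots,T_n)\le A_n^{\mu_n}(t)$, by Lemma
\ref{monotone}. On $B_n$ we also have $\overline T_n\le\overline t+2\delta/\sqrt n$, so that
$Z_n\ge(z+\eta/2)s(t)/\sigma_n>z$ for large $n$. Therefore, under $P_n$,
$$\bigl(1-A_n^{\mu_n}(t)\bigr)\,\P(B_n)\le\E|A_n^{\mu_n}-\1\{Z_n>z\}|.$$
The right side tends to $0$ by Lemma \ref{inmean}. This proves the first claim.

For the second claim take $\mu_n=\mu^-$, $F'=\min(1,F+\delta/\sqrt n)$ and
$B_n=\{F\le\widehat F\le F+2\delta/\sqrt n\}$. On this event
$A_n^{\mu_n}(T_1,\ldots,T_n)\ge A_n^{\mu_n}(t)$, and $Z_n<z$ for large $n$. The same argument
gives $A_n^{\mu_n}(t)\to0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Confidence regions}\label{conf reg}

\subsubsection*{Confidence bounds and intervals}

We use the same random number $V$ for all $n$, $\mu$ and $\alpha$, and define
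$$U_n(\alpha)=\inf\{\mu\in(0,1)\mid R_n^{\mu,\alpha}\ge V\},\qquad\inf\emptyset=1.$$
By Lemma \ref{monotone}, $U_n(\alpha)$ is decreasing in $\alpha$. It is computed from
$T_1,\ldots,T_n$ and $V$ alone. The costs and the stopping rule need not be known.

\begin{theorem}\label{main}
Let the items be iid, with $0\le T\le1$ and $0<\E(T)<1$. Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] For every a.s.\ finite budget rule $N$,
\begin{align*}
\P\{\E(T)<U_N(\alpha)\}&=1-\alpha,\\
\P\{U_N(1-\alpha/2)\le\E(T)<U_N(\alpha/2)\}&=1-\alpha .
\end{align*}
\item[(b)] If $\Var(T)=\sigma^2>0$, then
$\sqrt n\,(U_n(\alpha)-\overline T_n)\to z_\alpha\sigma$ a.s. In particular the endpoints of
the interval in (a) are $\overline T_N\pm(z_{\alpha/2}\,\sigma+o(1))/\sqrt N$ as
$N\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\nu=\E(T)$. Continuity and monotonicity in $\mu$ give
$\{U_N(\alpha)\le\nu\}=\{R_N^{\nu,\alpha}\ge V\}$. By Corollary \ref{size} this event has
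probability $\alpha$. These events increase with $\alpha$, and the second identity follows
by subtraction.

(b) Almost surely $0<V<1$, $\overline T_n\to\nu$ and $s(T_1,\ldots,T_n)\to\sigma$. Fix such
an outcome and $\eta>0$. Let $\mu^\pm$ be as in Theorem \ref{normal}, for the sample
$T_1,\ldots,T_{n-1}$. Then $\mu^\pm\to\nu$, $A_{n-1}^{\mu^+}\to1$ and $A_{n-1}^{\mu^-}\to0$.
By (\ref{Psi}),
$$1-\frac{1-a}\mu\le\Psi(a,t)\le\frac a{1-\mu}.$$
So $R_n^{\mu^+,\alpha}\to1$ and $R_n^{\mu^-,\alpha}\to0$, whatever the value of $T_n$. For
large $n$ it follows that $\mu^-\le U_n(\alpha)\le\mu^+$. Since $\eta$ is arbitrary and
$|\overline T_n-\overline T_{n-1}|\le1/n$, the claim follows.
\end{proof}

\begin{remark}
The budget may run out before $T_N$ has been determined. One then substitutes $1$ for
$T_N$ in the upper bound, and $0$ in the lower bound. By Lemma \ref{monotone} the coverage
is at least $1-\alpha$, and the proof of (b) is unchanged.

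To avoid randomization, replace $V$ by a constant $v\in(0,1)$ and start with capital
$v\alpha$. By Markov's inequality the upper bound has coverage at least $1-\alpha$. Part (b)
holds with $z_{v\alpha}$ in place of $z_\alpha$, and $v$ may be chosen as close to $1$ as
desired.
\end{remark}

\begin{remark}
By the central limit theorem, no valid upper bound satisfies (b) with a smaller constant,
even at fixed sample sizes. Nor can (a) and (b) hold together if all stopping times are
admitted. In that case $\P\{\forall n:\E(T)<U_n\}\ge1-\alpha$, and on this event the law of
the iterated logarithm gives a.s.
$$\limsup_n\frac{U_n-\overline T_n}{\sigma\sqrt{2n^{-1}\log\log n}}\ge1 .$$
For the same reason it would not suffice to assume that $T_k$ has a constant conditional
mean given the earlier items. In such a model the costs $C_k=\1\{N=k\}$ turn any stopping
time into a budget rule. So for budget rules the iid assumption gains an unbounded factor,
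whereas at a fixed horizon it gains nothing to first order \cite{MR}.
\end{remark}

\begin{remark}
The recursion (\ref{bold}) runs over all subsamples. If the distinct values occur
$n_1,\ldots,n_r$ times, there are $\prod_j(n_j+1)$ of these. An audit sample with $k$
errors has at most $(n+1)2^k$ subsamples, but in general there may be $2^n$. One can round
each $T_i$ at random, without bias, to a neighboring multiple of $1/m$, keeping the
original value as an attribute. This preserves (a), adds at most $1/(4m^2)$ to the variance
in (b), and leaves at most $(n+1)^{m+1}$ subsamples. We do not know whether Gaffke's
interval, computed from the first $N-1$ items, is also valid under every budget rule.
\end{remark}

\subsubsection*{The mean of a stopped sample}

Finally we answer, for budget rules, the question in \cite{H} about the mean of a stopped
sample. Anscombe's central limit theorem \cite{A} requires that $N$, suitably normalized,
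converges in probability to a constant. No such condition is needed here.

\begin{corollary}
Let the items be iid, with $0\le T\le1$ and $\Var(T)=\sigma^2>0$. Let $N_1,N_2,\ldots$ be
a.s.\ finite budget rules with $N_j\to\infty$ in probability. Then
$\sqrt{N_j}\,(\overline T_{N_j}-\E(T))/\sigma$ converges in distribution to a standard
normal variable.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(b),
$\varepsilon_j=\sqrt{N_j}\,(U_{N_j}(\alpha)-\overline T_{N_j})/\sigma-z_\alpha$ tends to $0$
in probability. By (a),
$$\P\bigl\{\sqrt{N_j}\,(\E(T)-\overline T_{N_j})/\sigma<z_\alpha+\varepsilon_j\bigr\}=1-\alpha .$$
This holds for every $\alpha\in(0,1)$, and the normal distribution function is continuous.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
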